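# Near-optimal social choice functions without normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized social choice functions that see only the agents' rankings of $m$ alternatives and aim to maximize utilitarian social welfare. Utilities are nonnegative and are not normalized. We call the distribution of the agents' sorted utility vectors the *population*. For every population we determine, up to an absolute constant, the least possible distortion in the worst case over preference profiles and electorate sizes. It is governed by how well a single score vector fits the population. A closed formula follows for every class of utility functions that is symmetric in the alternatives.

We then construct one polynomial-time social choice function that knows nothing about the population, yet is within a factor $O(\log^2 m/\log\log m)$ of this optimum for all populations simultaneously. The factor is best possible. Finally, we obtain the corresponding characterization for strategyproof functions. Among these, ignorance of the population costs $\Theta(\sqrt{\log m})$, and the randomized harmonic scoring function attains this bound.

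## 1. Introduction

In the utilitarian view of voting, rankings are summaries of hidden utility functions. A social choice function is judged by its *distortion* [17], the worst-case ratio between the highest social welfare and the welfare that it obtains. Boutilier et al. [7] asked which functions are optimal from this viewpoint. When each agent's utilities sum to one, they showed that the optimal distortion of randomized functions is about $\sqrt m$. When utility functions are drawn independently from a known neutral distribution, they showed that a scoring function maximizes expected welfare.

Both answers depend on assumptions about information that the designer cannot see. Unit-sum utilities give all agents the same stake in the outcome. Independence and neutrality make the rankings uniformly random. The usual justification for such assumptions is that, without any, every function has distortion $\Omega(m)$.

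That lower bound, however, shows only that *some* electorates are hard. It leaves two questions open. Which property of the agents' utilities determines how much is lost by using rankings? And must the designer know anything about these utilities in order to do nearly as well as possible? We answer both questions for randomized social choice functions, which we call *rules* for short.

### 1.1. Our results

Sorting an agent's utilities in decreasing order gives her *intensity vector*. The *population* $D$ is the empirical distribution of these vectors. A rule designed for $D$ knows which intensity vectors occur and how often, but not which agent holds which. Its distortion is the worst case over all elections with population $D$. Our upper bounds hold for any number of agents, and our lower bounds use sufficiently many.

In Section 3 we define a parameter $\kappa(D)$, computable by linear programming, which measures how well one score vector fits $D$. We prove that the optimal distortion lies between $\kappa(D)/8$ and $3\kappa(D)$ for every $D$. We deduce three further characterizations, each up to constant factors:

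- a closed formula for every class of nonnegative utility functions that is closed under permuting the alternatives;
- the optimal guarantee for large electorates in the average-case model of [7], when agents may be arbitrarily correlated;
- the optimal distortion when agents report only their top $r\le m/2$ alternatives.

In Section 4 the population is unknown. We give a single polynomial-time rule whose distortion on every population is within $O(\log^2m/\log\log m)$ of that of the best rule designed for it. We prove a matching lower bound. Thus the choice of a normalization, and even exact knowledge of all intensity vectors in anonymous form, is worth only a polylogarithmic factor in worst-case distortion.

In Section 5 we require strategyproofness, and characterize the optimal distortion by a second parameter $\tau(D)$. The harmonic rule was introduced in [7] for unit-sum utilities. We show that it is within $O(\sqrt{\log m})$ of the best strategyproof rule for *every* population, and that no strategyproof rule has an asymptotically better guarantee of this kind.

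### 1.2. Perspective and related work

The closest work is that of Ebadian et al. [10]. Using the stable lotteries of Cheng et al. [9], they obtain distortion $O(\sqrt m)$, which matches the lower bound of [7]. Their bound holds for *balanced* utilities, a class that contains the unit-sum, unit-range and approval classes. We recover this order of growth as a special case, and do not improve its constant. Our Lemma 3.4 uses the minimax method of [9,10], in which one player answers a mixed strategy by imitating it. Mixing with the uniform lottery, and hiding the best alternative among indistinguishable ones, are ideas from [7]. What is new is the duality that makes these upper and lower bounds meet for every population.

Gonczarowski et al. [14] also seek rules that do not depend on the utility distribution. They assume i.i.d. utilities in $[0,1]$, and their guarantees require symmetry or depend on a quantile of the distribution. Caragiannis and Fehrs [8] show that average distortion can be $\Omega(m)$ even with i.i.d. utilities. Armstrong and Mattei [1] extend the average-case theorem of [7], asymptotically, to power means. All of these results assume independent agents. Other work uses cardinal information that our benchmark lacks, such as the utilities of identified agents [5] or a geometric representation of the alternatives [12].

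For strategyproof rules, the optimal distortion is $\Theta(\sqrt{m\log m})$ with unit-sum utilities [4,7] and $\Theta(m^{2/3})$ with unit-range utilities [11,15]. Procaccia [16] studies strategyproof approximations of a fixed scoring function. Section 5 follows [4,11] in deriving lower bounds from a theorem of Barberà [2,3], and extends that method to all populations.

## 2. Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A *ranking* is a bijection $\sigma:A\to[m]$, with position 1 the best. A *profile* lists one ranking per agent. A *rule* $f$ maps each profile, with any number of agents, to a lottery over $A$.

Let $\mathcal M=\{s\in\mathbb R^m:s_1\ge\dots\ge s_m\ge0\}$, and write $\bar s=\frac1m\sum_ks_k$. The $k$-approval vector $e_k\in\mathcal M$ consists of $k$ ones followed by zeros. For a number $x$ let $x_+=\max\{0,x\}$, and for a vector $v$ let $[v]^+=\max\{0,v_1,\dots,v_m\}$. We also use a dummy position $\bot$, with $v_\bot=0$ for every vector $v$.

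An *election* gives each agent $i$ a ranking $\sigma_i$ and an intensity vector $s^i\in\mathcal M$. Her utility for $a$ is $u_i(a)=s^i_{\sigma_i(a)}$. This describes all nonnegative utility functions, with ties broken arbitrarily. Writing $\mathbb E_i$ for the average over agents, we set
$$\mathrm{sw}(a)=\mathbb E_i\,u_i(a),\qquad \mathrm{opt}=\max_a\mathrm{sw}(a).$$
Utilities and welfare extend linearly to lotteries.

The *population* of the election is the empirical distribution $D$ of the vectors $s^i$. We assume that $\mu=\mathbb E_{s\sim D}\,\bar s$ is positive. The uniform lottery has welfare exactly $\mu$. Define
$$\mathrm{dist}(f,D)=\sup\frac{\mathrm{opt}}{\mathrm{sw}(f(\vec\sigma))},\qquad \mathrm{dist}^*(D)=\inf_f\mathrm{dist}(f,D),$$
where the supremum is over all elections with population $D$. Any finitely supported distribution of pairs $(\sigma,s)$ with rational probabilities is realized by an election, and we often describe elections in this way.

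**Definition 2.1.** For $h\in\mathcal M$ and $\lambda\ge1$, let
$$\mathrm{Err}_\lambda(h,D)=\mathbb E_{s\sim D}\big([s-\lambda h]^++[h-s]^+\big).$$
The score vector $h$ is a *$\lambda$-fit* for $D$ if $\mathrm{Err}_\lambda(h,D)\le\lambda\mu$. Let $\kappa(D)$ be the least positive integer $\lambda$ for which $D$ has a $\lambda$-fit.

In words, the intensity vectors must lie between $h$ and $\lambda h$, up to an additive error that averages at most $\lambda\mu$. A $\lambda$-fit remains a fit when $\lambda$ increases. The zero vector is an $m$-fit, so $\kappa(D)\le m$. If all agents share one intensity vector, then $\kappa(D)=1$. For unit-sum populations, $e_m/\lambda$ is a $\lambda$-fit whenever $\lambda\ge\sqrt m$.

## 3. The known-population model

We first allow the rule to depend on $D$.

### 3.1. The optimal distortion

**Theorem 3.1.** *For every population $D$, $\mathrm{dist}^*(D)\ge\kappa(D)/8$.*

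The proof starts from a certificate that no score vector fits. The certificate identifies agents who value certain positions highly, and $K$ times as many who value the same positions little.

**Lemma 3.2.** *Let $K$ be a positive integer, and let $D$ be a population with no $K$-fit. There are random positions $X,Y\in[m]\cup\{\bot\}$, jointly distributed with $s\sim D$ and with rational joint probabilities, such that*
$$\Pr[Y=k]=K\Pr[X=k]\quad\text{for all }k\in[m],\qquad \mathbb E s_X>K\mu+\mathbb Es_Y.$$

**Proof.** Consider the following linear program in nonnegative variables, where $s$ ranges over the support of $D$:
$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{s,k}(x_{sk}-y_{sk})s_k\\
\text{subject to}\quad&\textstyle\sum_kx_{sk}\le D(s),\quad\sum_ky_{sk}\le D(s)&&\forall s,\\
&\textstyle K\sum_sx_{sk}\le\sum_sy_{sk}&&\forall k.
\end{aligned}$$
Its dual minimizes $\sum_sD(s)(\alpha_s+\beta_s)$ over $\alpha,\beta,h\ge0$, subject to $\alpha_s\ge s_k-Kh_k$ and $\beta_s\ge h_k-s_k$. Since each $s$ is nonincreasing, replacing $h_k$ by $\max_{j\ge k}h_j$ preserves dual feasibility. The common value is therefore $\min_{h\in\mathcal M}\mathrm{Err}_K(h,D)$, which exceeds $K\mu$.

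The primal constraints are rational, so there is a rational optimal solution. Scale down each column $y_{\cdot k}$ until the constraint for $k$ is tight. This does not decrease the objective. Now take $x_{sk}$ and $y_{sk}$ as the probabilities of $(s,X=k)$ and $(s,Y=k)$. Assign the remaining probability to $\bot$, and let $X$ and $Y$ be independent given $s$. □

Solving these programs for $K\le m$ also computes $\kappa(D)$ and a corresponding fit.

**Proof of Theorem 3.1.** Distortion is at least 1, so we may assume $\kappa(D)>8$. Let $K=\kappa(D)-1$, take $X,Y$ from Lemma 3.2, and put $V=\mathbb Es_X$. Then $\mathbb Es_Y<V$ and $\mu<V/K$. Let $J=\lceil K/2\rceil\le m/2$. Call $a_1,\dots,a_J$ *special*, and call the other alternatives *fillers*.

For each $j\in[J]$ we define an election $\mathcal E_j$ by describing a random agent. Draw $(s,X,Y)$. Independently draw an index $L$, which equals $j$ with probability $1/2$, each other element of $[J]$ with probability $1/(2K)$, and $\bot$ otherwise. The agent's *label* is $(j,X)$ if $L=j$, and $(L,Y)$ otherwise. A label containing $\bot$ is *blank*. Her ranking is built as follows.

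1. If the label is a nonblank pair $(l,k)$, put $a_l$ in position $k$.
2. Put the remaining special alternatives in the lowest free positions, in order of index.
3. Put the fillers in the remaining positions, in uniformly random order.

Each nonblank label $(l,k)$ has probability $\Pr[X=k]/2$, whether or not $l=j$. The distribution of rankings therefore does not depend on $j$. Hence $\mathcal E_1,\dots,\mathcal E_J$ can be realized with the same profile, and each has population $D$.

Alternatives placed in step 2 occupy positions greater than $m/2$, so they have utility at most $2\bar s$. There are at least $m/2$ fillers, so each has expected utility at most $2\bar s$ given $s$ and the label. Thus, in $\mathcal E_j$,
$$\mathrm{sw}_j(a)\le\frac V2\mathbf 1[a=a_j]+\frac{\mathbb Es_Y}{2K}+2\mu\le\frac V2\mathbf 1[a=a_j]+\frac{5V}{2K}.$$
Step 1 gives $a_j$ welfare at least $V/2$. Since $2J\ge K$, we obtain
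$$\mathrm{sw}_j(a_j)\ge\frac V2,\qquad\frac1J\sum_{j}\mathrm{sw}_j(a)\le\frac{7V}{2K}\quad\text{for every }a\in A.\tag{1}$$
Whatever lottery is chosen on the common profile, its distortion in some $\mathcal E_j$ is at least $K/7\ge\kappa(D)/8$. □

We now show that this is the only obstacle.

**Theorem 3.3.** *For every population $D$ there is a rule $f_D$ with $\mathrm{dist}(f_D,D)\le3\kappa(D)$. It is computable by linear programs of polynomial size.*

Fix a profile. For a lottery $p$, let $F_i^p(k)$ be the probability that $p$ assigns to the first $k$ alternatives of agent $i$. For $h\in\mathcal M$ and $t\in(0,1]$, set $h_{m+1}=0$ and define
$$\mathrm{Res}_{h,t}(p,a)=\mathbb E_i\Big[h_{\sigma_i(a)}\big(1-F_i^p(\sigma_i(a))/t\big)_+\Big],$$
$$\mathrm{Top}_{h,t}(p)=\mathbb E_i\sum_{k=1}^m(h_k-h_{k+1})\min\{F_i^p(k),t\}.$$
The first quantity is the residual score of $a$ among agents who are unlikely to receive something at least as good. The second is the score of each agent's favorite $t$ units of probability. Indeed, summation by parts gives
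$$\mathrm{Top}_{h,t}(p)=\mathbb E_i\sum_kh_k\pi_{ik},\qquad\pi_{ik}=\min\{F_i^p(k),t\}-\min\{F_i^p(k-1),t\}.\tag{2}$$
Here $\sum_k\pi_{ik}=t$ and $0\le\pi_{ik}\le p(\sigma_i^{-1}(k))$. The last inequality is an equality when $F_i^p(k)\le t$.

**Lemma 3.4.** *For every profile, $h\in\mathcal M$ and $t\in(0,1]$, there is a lottery $p$ with $\mathrm{Res}_{h,t}(p,a)\le\mathrm{Top}_{h,t}(p)$ for all $a$. It can be found by a linear program of polynomial size.*

**Proof.** For lotteries $p,q$, let
$$\phi(p,q)=\sum_aq(a)\mathrm{Res}_{h,t}(p,a)-\mathrm{Top}_{h,t}(p).$$
This function is continuous, convex in $p$, and affine in $q$. By (2),
$$\sum_aq(a)\mathrm{Res}_{h,t}(q,a)\le\mathbb E_i\sum_{k:\,F_i^q(k)<t}h_k\,q(\sigma_i^{-1}(k))\le\mathrm{Top}_{h,t}(q).$$
Thus $\phi(q,q)\le0$ for every $q$, and the minimax theorem gives
$$\min_p\max_q\phi(p,q)=\max_q\min_p\phi(p,q)\le0.$$
The left side becomes a linear program when we introduce a variable for each positive part in $\mathrm{Res}$ and each minimum in $\mathrm{Top}$. □

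The next lemma converts this ordinal property into a bound on welfare.

**Lemma 3.5.** *Let $c,\lambda\ge1$, and suppose that $\mathrm{Res}_{h,t}(p,a)\le c\,\mathrm{Top}_{h,t}(p)$ for all $a$. Every election with this profile satisfies*
$$\mathrm{opt}\le(1/t+c\lambda)\,\mathrm{sw}(p)+\mathbb E_i[s^i-\lambda h]^++c\lambda t\,\mathbb E_i[h-s^i]^+.$$

**Proof.** Let $a$ be optimal, and let $\theta_i=\min\{1,F_i^p(\sigma_i(a))/t\}$. Utilities are nonnegative, so $u_i(p)\ge F_i^p(\sigma_i(a))\,u_i(a)$. Therefore $\theta_iu_i(a)\le u_i(p)/t$. In addition,
$$(1-\theta_i)u_i(a)\le\lambda(1-\theta_i)h_{\sigma_i(a)}+[s^i-\lambda h]^+.$$
Adding these two inequalities and averaging over agents,
$$\mathrm{opt}\le\mathrm{sw}(p)/t+\lambda\,\mathrm{Res}_{h,t}(p,a)+\mathbb E_i[s^i-\lambda h]^+.$$
Substituting $h_k\le s_k^i+[h-s^i]^+$ into (2) gives $\mathrm{Top}_{h,t}(p)\le\mathrm{sw}(p)+t\,\mathbb E_i[h-s^i]^+$. The lemma follows. □

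**Proof of Theorem 3.3.** Given $h\in\mathcal M$ and a real $\lambda\ge1$, take $p$ from Lemma 3.4 with $t=1/\lambda$. By Lemma 3.5 with $c=1$, an election with any population $D'$ satisfies
$$\mathrm{opt}\le2\lambda\,\mathrm{sw}(p)+\mathrm{Err}_\lambda(h,D').\tag{3}$$
Let $\lambda=\kappa(D)$, and let $h$ be a $\lambda$-fit for $D$. The rule $f_D$ uses $p$ with probability $2/3$ and the uniform lottery otherwise. For $D'=D$, the right side of (3) is at most $2\lambda\,\mathrm{sw}(p)+\lambda\mu$. This is $3\lambda$ times the welfare of $f_D$. □

### 3.2. Classes of utility functions

A class of utility functions that is closed under permuting alternatives corresponds to a set $S\subseteq\mathcal M$. Let $\mathrm{dist}^*(S)=\inf_f\sup_D\mathrm{dist}(f,D)$, where $D$ ranges over populations supported in $S$. Up to constants, this quantity is determined by pairs of vectors and single positions.

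**Theorem 3.6.** *For a nonempty set $S\subseteq\mathcal M\setminus\{0\}$, let*
$$\nu(S)=\sup_{s,s'\in S,\ k:\,s_k>0}\ \min\left\{\frac{s_k}{\bar s},\ \frac{s_k}{s'_k},\ \sqrt{\frac{s_k}{\bar s'}}\right\},$$
*where division by zero gives $\infty$. Then $\nu(S)/24\le\mathrm{dist}^*(S)\le4\nu(S)$.*

**Proof.** For the lower bound, it suffices to consider triples $(s,s',k)$ for which the minimum is some $z\ge3$. Let $K=\lfloor z/3\rfloor$. Let $D$ give probability $1/(K+1)$ to $s$ and the rest to $s'$. For every $h$,
$$(K+1)\mathrm{Err}_K(h,D)\ge(s_k-Kh_k)+K(h_k-s'_k)\ge\tfrac23s_k.$$
On the other hand, $(K+1)K\mu=K\bar s+K^2\bar s'\le\frac49s_k$. Hence $\kappa(D)\ge K+1>z/3$, and Theorem 3.1 applies.

For the upper bound, let $\lambda=\nu(S)$, which lies in $[1,m]$. Define
$$h_k=\lambda^{-1}\sup\{s_k:s\in S,\ s_k>\lambda\bar s\},$$
with $\sup\emptyset=0$. If $s_k>\lambda\bar s$, the definition of $\nu$ gives $s_k\le\lambda s'_k+\lambda^2\bar s'$ for every $s'\in S$. So $h$ is finite, and $[h-s']^+\le\lambda\bar s'$ for all $s'\in S$. By construction, $h$ is nonincreasing and $[s-\lambda h]^+\le\lambda\bar s$ for all $s\in S$.

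Inequality (3) now gives $\mathrm{opt}\le2\lambda(\mathrm{sw}(p)+\mu)$ for every population supported in $S$. An equal mixture of $p$ and the uniform lottery has distortion at most $4\lambda$. □

The table lists some instances. Each upper bound follows from $\nu(S)\le\min\{m,\sqrt{\sup s_1/\inf\bar s}\}$. Each lower bound follows from the triple shown.

| Class $S$ | $\mathrm{dist}^*(S)$ | $(s,s',k)$ |
|---|---|---|
| $\sum_ks_k^q=1$, with $q\ge1$ | $\Theta(\sqrt m)$ | $(2^{-1/q}e_2,\ e_1,\ 2)$ |
| $\sum_ks_k^q=1$, with $0<q<1$ | $\Theta(\min\{m,m^{1/(2q)}\})$ | $(e_1,\ m^{-1/q}e_m,\ 1)$ |
| $1\le\sum_ks_k\le W$ | $\Theta(\min\{m,\sqrt{Wm}\})$ | $(We_1,\ e_m/m,\ 1)$ |
| $\{e_r,\dots,e_m\}$, with $1\le r<m$ | $\Theta(\sqrt{m/r})$ | $(e_{r+1},\ e_r,\ r+1)$ |

### 3.3. Correlated agents

A *neutral* distribution over utility functions is obtained by drawing $s$ from a distribution $D$ on $\mathcal M$, together with an independent uniformly random ranking. Definition 2.1 applies to any such $D$ with $0<\mu<\infty$. The parameter $\kappa$ then describes the average-case model of [7] without its independence assumption. We write $\mathbf E$ for expectation over a random election.

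**Theorem 3.7.** *Let $D$ be a distribution on $\mathcal M$ with $0<\mu<\infty$.*

*(a) In every random $n$-agent election in which each $s^i$ has marginal distribution $D$, we have $\mathbf E\,\mathrm{opt}\le3\kappa(D)\,\mathbf E\,\mathrm{sw}(f_D(\vec\sigma))$.*

*(b) For every $\varepsilon>0$ and all large $n$, there is a random $n$-agent election in which each agent has the neutral distribution given by $D$, and every rule $f$ satisfies $\mathbf E\,\mathrm{opt}\ge(\kappa(D)/8-\varepsilon)\,\mathbf E\,\mathrm{sw}(f(\vec\sigma))$.*

The proof appears in Appendix A, together with an example. If each agent's $m$ utilities are independent Pareto variables of fixed index $\gamma>1$, then $\kappa(D)=m^{1/\gamma^2+o(1)}$.

### 3.4. Partial rankings

**Theorem 3.8.** *Let $1\le r\le m/2$, and define $\kappa_r(D)$ as in Definition 2.1 with the restriction $h_{r+1}=0$. Among rules that see only the first $r$ positions of each ranking, the optimal distortion for a population $D$ lies between $\kappa_r(D)/8$ and $3\kappa_r(D)$.*

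**Proof.** When $h_{r+1}=0$, both $\mathrm{Res}_{h,t}$ and $\mathrm{Top}_{h,t}$ depend only on the first $r$ positions. This gives the upper bound.

For the lower bound, fixing $h_k=0$ for $k>r$ in the proof of Lemma 3.2 deletes the primal constraints for those $k$. The lemma then holds with its equalities restricted to $k\le r$. Build the elections $\mathcal E_j$ as before, with $K=\kappa_r(D)-1$, so that (1) still holds. Labels $(l,k)$ with $k\le r$ have the same probability in every $\mathcal E_j$. Under any other label, the first $r$ positions contain a uniformly random list of fillers. The elections can therefore be realized with the same truncated profile. □

For unit-sum utilities, $h=e_r/\lambda$ gives the bound $O(\sqrt m+m/r)$ of Borodin et al. [6].

## 4. The unknown-population model

The rule $f_D$ needs both a score vector and a scale $\lambda$. We now ask one rule to compete with $\mathrm{dist}^*(D)$ for all $D$. We begin with the loss that cannot be avoided.

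**Theorem 4.1.** *For every rule $f$ there is a population $D$, with at most three distinct intensity vectors, such that*
$$\mathrm{dist}(f,D)=\Omega\!\left(\frac{\log^2m}{\log\log m}\right)\cdot\mathrm{dist}^*(D).$$

**Proof.** We build a profile containing a grid of blocks of alternatives. The rule must neglect some block, and we then choose a population for which that block matters.

*The profile.* Let $m$ be large, and set
$$C=\lfloor\tfrac1{10}\log_2m\rfloor,\qquad\rho=2C^3,\qquad R=\lfloor C/\log_2\rho\rfloor,\qquad B=RC.$$
Then $B=\Theta(\log^2m/\log\log m)$, $\rho\ge2CB$, and $\rho^R\le2^C\le m^{1/10}$. For a row $r\in[R]$ and a column $j\in[C]$, let
$$y_r=\rho^{r-R-1},\qquad x_j=\rho^{-R}2^{j-C},\qquad K_{rj}=y_r/x_j,\qquad k_{rj}=(r-1)C+j.$$
Each $K_{rj}$ is a positive integer of size at most $m^{1/5}$, and $x_j\ge m^{-1/5}$. Choose disjoint sets $A_{rj}$ of $K_{rj}$ alternatives. At least $m/2$ alternatives remain, and we call them fillers.

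Each $a\in A_{rj}$ has its own group of *supporters*. They form an $x_j$ fraction of the agents and rank $a$ in position $k_{rj}$. The groups can be taken disjoint, since their total mass is $C\sum_ry_r\le2C/\rho\le1$. For every agent, all other positions among the first $B$ are occupied by uniformly random distinct fillers. Each filler thus appears in the first $B$ positions for at most a $2B/m$ fraction of the agents. Lower positions are filled arbitrarily.

*The population.* Let $p$ be the output of $f$ on this profile, and let
$$Q_{rj}=\sum_{j'\le j}2^{j'-j}\,p(A_{rj'}).$$
These $B$ numbers sum to at most 2. Fix $(r,j)$ with $Q_{rj}\le2/B$, and write $K=K_{rj}$, $k=k_{rj}$, $x=x_j$. Some $a^*\in A_{rj}$ has $p(a^*)\le2/(BK)$. Assign intensity vectors as follows.

- Supporters of $a^*$ receive $e_k$.
- Supporters of alternatives in rows $r'<r$ receive $e_m/K^2$. Call these agents *flat*.
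- All other agents receive $e_k/K$. Call these agents *weak*.

With $h=e_k/K$, the quantity $[s-Kh]^++[h-s]^+$ is zero for the first and third vectors. For the second, it is at most $K^{-2}+(K^{-1}-K^{-2})=K\bar s$. So $h$ is a $K$-fit, and Theorem 3.3 gives $\mathrm{dist}^*(D)\le3K$.

*The welfare.* We have $\mathrm{opt}\ge\mathrm{sw}(a^*)\ge x$. The welfare of $p$ consists of four parts.

1. Flat agents have mass at most $2Cy_r/\rho\le Kx/B$. They contribute at most $x/(BK)$.
2. The other agents obtain at most $2B/m$ from fillers. This is at most $x/(BK)$, because $2B^2\le m^{3/5}$ for large $m$.
3. Supporters of $a^*$ obtain $x\,p(a^*)\le2x/(BK)$ from non-fillers.
4. A weak agent values a non-filler only if she supports it and it lies in some $A_{rj'}$ with $j'\le j$. This contributes at most $K^{-1}\sum_{j'\le j}x_{j'}\,p(A_{rj'})=xQ_{rj}/K\le2x/(BK)$.

Hence $\mathrm{sw}(p)\le6x/(BK)$, and $\mathrm{dist}(f,D)\ge BK/6\ge(B/18)\,\mathrm{dist}^*(D)$. □

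Our main result matches this bound.

**Theorem 4.2.** *There is a polynomial-time rule $f_U$ such that, for every population $D$,*
$$\mathrm{dist}(f_U,D)=O\!\left(\frac{\log^2m}{\log\log m}\right)\cdot\mathrm{dist}^*(D).$$

**Proof.** Let
$$\ell=\lfloor\log_2m\rfloor+1,\qquad\mathcal T=\{\ell^{-j}:j=0,\dots,\lfloor\log_\ell m\rfloor\},\qquad G=2\ell\,|\mathcal T|.$$
Then $G=O(\log^2m/\log\log m)$. Given a profile, we construct a list of $G$ lotteries.

Fix $t\in\mathcal T$, and for $k\in[m]$ let
$$V_k=\max_q\mathrm{Top}_{e_k,t}(q)=\max_q\mathbb E_i\min\{F_i^q(k),t\}.$$
This sequence is nondecreasing and at most 1. Since $t\ge1/m$, the uniform lottery shows that $V_1\ge1/m$. The value of $\lfloor\log_2(mV_k)\rfloor$ therefore divides $[m]$ into at most $\ell$ intervals.

For each interval $[k',k'']$, add two lotteries to the list. The first, $p'$, attains $V_{k'}$. The second, $p''$, is given by Lemma 3.4 for $e_{k''}$ and $t$. For every $k\in[k',k'']$ and every alternative $a$,
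$$\mathrm{Res}_{e_k,t}(p'',a)\le\mathrm{Res}_{e_{k''},t}(p'',a)\le V_{k''}\le2V_{k'}\le2\,\mathrm{Top}_{e_k,t}(p').\tag{4}$$
Do this for all $t\in\mathcal T$, pad the list to length $G$ with uniform lotteries, and let $p$ be its average. The rule $f_U$ uses $p$ with probability $3/4$ and the uniform lottery otherwise. Computing it requires polynomially many linear programs.

Since $Gp\ge p'$ and $Gp\ge p''$ coordinatewise,
$$\mathrm{Res}_{e_k,t/G}(p,a)\le\mathrm{Res}_{e_k,t}(p'',a),\qquad\mathrm{Top}_{e_k,t}(p')\le G\,\mathrm{Top}_{e_k,t/G}(p).$$
Both $\mathrm{Res}$ and $\mathrm{Top}$ are linear in $h$, and every $h\in\mathcal M$ is a nonnegative combination of the vectors $e_k$. Together with (4), this gives
$$\mathrm{Res}_{h,t/G}(p,a)\le2G\,\mathrm{Top}_{h,t/G}(p)\qquad\text{for all }h\in\mathcal M,\ t\in\mathcal T,\ a\in A.$$

For $\lambda\in[1,m]$, choose $t\in\mathcal T$ with $1/\lambda\le t\le\ell/\lambda$. Apply Lemma 3.5 with threshold $t/G$ and $c=2G$. The coefficient of $\mathrm{sw}(p)$ is $G/t+2G\lambda\le3G\lambda$. The coefficient of $\mathbb E_i[h-s^i]^+$ is $2\lambda t\le2\ell\le G$. Hence an election with any population $D$ satisfies
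$$\mathrm{opt}\le3G\lambda\,\mathrm{sw}(p)+G\,\mathrm{Err}_\lambda(h,D)\qquad\text{for all }h\in\mathcal M,\ \lambda\in[1,m].\tag{5}$$
Take $\lambda=\kappa(D)$ and a $\lambda$-fit $h$. Then $\mathrm{opt}\le G\lambda(3\,\mathrm{sw}(p)+\mu)$, so $\mathrm{dist}(f_U,D)\le4G\kappa(D)$. By Theorem 3.1, this is at most $32G\,\mathrm{dist}^*(D)$. □

It follows that $f_U$ is within a factor $32G$ of $\mathrm{dist}^*(S)$ for every class $S$ in Theorem 3.6. Taking expectations in (5) shows that it also satisfies Theorem 3.7(a), with $4G$ in place of 3, for all distributions at once.

## 5. The strategyproof model

A rule is *strategyproof* [13] if no agent can raise her expected utility by misreporting her ranking. This is required for all reports of the other agents and all nonnegative utility functions, including those outside the support of $D$. Let $\mathrm{dist}^*_{\rm sp}(D)$ be the infimum of $\mathrm{dist}(f,D)$ over strategyproof rules.

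For $w\in\mathcal M$ with $\|w\|_1=1$, *point voting* selects $a$ with probability $\mathbb E_i\,w_{\sigma_i(a)}$. Let $g_w$ be the equal mixture of point voting and the uniform lottery. This rule is strategyproof. The *harmonic rule* $f_H$ of [7] is $g_w$ with $w_k=1/(kH_m)$, where $H_m=\sum_{k\le m}1/k$.

The relevant parameter now measures how cheaply a score vector can bound the population from above. Let $\tau(D)$ be the least positive integer $\lambda$ for which some $h\in\mathcal M$ satisfies
$$\|h\|_1\le\lambda^2\mu,\qquad\mathbb E_{s\sim D}[s-h]^+\le\lambda\mu.\tag{6}$$
Taking $h=0$ shows that $\tau(D)\le m$.

**Theorem 5.1.** *For every population $D$, $\tau(D)/8\le\mathrm{dist}^*_{\rm sp}(D)\le4\tau(D)$.*

We rely on the following classical result.

**Lemma 5.2** (Barberà [2,3]). *For a fixed number of agents and $m\ge3$, every anonymous, neutral and strategyproof rule is a fixed mixture of a point voting rule and a supporting size rule. The latter draws a uniformly random pair of alternatives and selects one of the two, with probabilities determined by how many agents prefer each.*

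**Lemma 5.3.** *For every strategyproof rule $f$ and every $n$, there is $w\in\mathcal M$ with $\|w\|_1=1$ that has the following property. Let $D$ be a population, and let $X\in[m]\cup\{\bot\}$ be jointly distributed with $s\sim D$, with all joint probabilities multiples of $m!/n$. If $0<d\le m$, $\mathbb Es_X\ge d\mu$ and $\mathbb Ew_X\le2/d$, then $\mathrm{dist}(f,D)\ge d/7$.*

**Proof.** On $n$-agent profiles, average $f$ over all relabelings of the agents and alternatives. This preserves strategyproofness and does not increase distortion for any population. By Lemma 5.2, there is $w$ such that the averaged rule selects each $a$ with probability at most $\mathbb E_i\,w_{\sigma_i(a)}+2/m$. For $m=2$ this bound is trivial.

Let each agent rank a fixed alternative $a$ in position $X$, or last if $X=\bot$. She ranks the other alternatives in uniformly random order. The divisibility assumption makes this an election with $n$ agents. We have $\mathrm{sw}(a)\ge d\mu$, while every other alternative has welfare at most $m\mu/(m-1)\le2\,\mathrm{sw}(a)/d$. The probability of selecting $a$ is at most $\mathbb Ew_X+w_m+2/m\le5/d$. The expected welfare is thus at most $7\,\mathrm{sw}(a)/d$. □

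**Proof of Theorem 5.1.** For the lower bound, assume $\tau(D)>8$ and let $K=\tau(D)-1$. Let $n=n_0(m!)^2$, where $n_0$ is a common denominator of the probabilities in $D$. Given a strategyproof $f$, take $w$ from Lemma 5.3.

The vector $h=K^2\mu w$ must violate the second condition in (6) for $\lambda=K$. For each $s$, let $Z\in[m]\cup\{\bot\}$ be a position attaining $[s-h]^+$, and let $\omega=\mathbb Ew_Z\le1$. Then
$$\mathbb Es_Z>K\mu(1+K\omega).$$
Let $z=\max\{1,\lceil K\omega\rceil\}$, so that $z\le m$ and $z\le1+K\omega$. Set $X=Z$ with probability $1/z$, independently of $s$, and set $X=\bot$ otherwise. Then $\mathbb Es_X\ge K\mu$ and $\mathbb Ew_X\le1/K$. Lemma 5.3 gives $\mathrm{dist}(f,D)\ge K/7\ge\tau(D)/8$.

For the upper bound, suppose that $h$ satisfies (6) for a real $\lambda\ge1$. Increasing $h_1$ if necessary, assume $\|h\|_1=\lambda^2\mu$, and let $w=h/\|h\|_1$. Let $P$ be the probability that point voting gives to an optimal alternative. By (6),
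$$\mathrm{opt}\le\lambda^2\mu P+\lambda\mu.$$
If $P\ge1/\lambda$, the welfare of $g_w$ is at least $\mathrm{opt}/(2\lambda)$. Otherwise $\mathrm{opt}\le2\lambda\mu$, while the welfare of $g_w$ is at least $\mu/2$. In both cases the distortion is at most $4\lambda$. □

**Theorem 5.4.** *For every population $D$, $\mathrm{dist}(f_H,D)\le32\sqrt{H_m}\,\mathrm{dist}^*_{\rm sp}(D)$. Conversely, for every strategyproof rule $f$ there is a population $D$ with $\mathrm{dist}(f,D)=\Omega(\sqrt{\log m})\cdot\mathrm{dist}^*_{\rm sp}(D)$.*

**Proof.** Let $h$ satisfy (6) with $\lambda=\tau(D)$. Since $h$ is nonincreasing, $h_k\le\lambda^2\mu/k$. The vector $(\lambda^2\mu/k)_{k\le m}$ therefore satisfies (6) with parameter $\lambda\sqrt{H_m}$, with equality in the first condition. Its normalization is the harmonic vector. The preceding proof gives $\mathrm{dist}(f_H,D)\le4\sqrt{H_m}\,\tau(D)$, and Theorem 5.1 yields the first claim.

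For the converse, let $m$ be large and take $w$ from Lemma 5.3 with $n=(m!)^2$. Put $r=\lfloor m^{1/3}\rfloor$ and $d=\sqrt{mH_r}$. Some $k\le r$ has $w_k\le1/(kH_r)$. Let $D$ be concentrated on $e_k$, so that $\mu=k/m$. Taking $h=e_k$ in (6) shows that $\mathrm{dist}^*_{\rm sp}(D)\le4\lceil\sqrt m\rceil$.

Let $X=k$ with probability $1/\lfloor m/(dk)\rfloor$, and let $X=\bot$ otherwise. This probability lies between $dk/m$ and $2dk/m$. Hence $\mathbb Es_X\ge d\mu$ and $\mathbb Ew_X\le2d/(mH_r)=2/d$. Lemma 5.3 gives $\mathrm{dist}(f,D)\ge d/7=\Omega(\sqrt{m\log m})$. □

## 6. Discussion

Score vectors were known to describe the optimal rule for independent, neutral agents. Our results show that they also determine the worst case. Up to constants, rankings suffice for distortion $\lambda$ exactly when some score vector is a $\lambda$-fit, and a rule that does not know this vector loses only a polylogarithmic factor.

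Our benchmark is a worst case over profiles. Boutilier et al. [7] also study rules that are optimal on each individual profile. The following result, proved in Appendix B, shows that no polylogarithmic guarantee over all classes is possible under that stronger benchmark.

**Proposition 6.1.** *For large $m$, there are a profile and a family of classes with the following properties. For each class, some lottery has distortion at most 2 on the profile. Every lottery has distortion $\Omega(m^{1/4})$ on the profile for one of the classes.*

Two questions remain. First, our lower bounds use large electorates, and the optimal distortion for a prescribed number of agents may be smaller. Second, we do not know which parameter replaces $\kappa$ for deterministic rules.

## Appendix A. Proof of Theorem 3.7

For (a), let $\lambda=\kappa(D)$, and let $h$ be the $\lambda$-fit used by $f_D$. Inequality (3) holds for each realized election, with $D'$ its empirical distribution of intensity vectors. By linearity, $\mathbf E\,\mathrm{Err}_\lambda(h,D')=\mathrm{Err}_\lambda(h,D)\le\lambda\mu$, and the uniform lottery has expected welfare $\mu$. Taking expectations in (3) proves (a).

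For (b), we may assume $\kappa(D)>8$. Let $K=\kappa(D)-1$. We first extend Lemma 3.2, without its rationality claim, to $D$. The function $\mathrm{Err}_K(\cdot,D)$ is continuous on $\mathcal M$ and tends to infinity with $h_1$. Its minimum is therefore attained, and exceeds $K\mu$.

Let $s'$ be the conditional expectation of $s$ with respect to a finite partition of $\mathcal M$. Replacing $s$ by $s'$ preserves $\mu$, and changes every value of $\mathrm{Err}_K$ by at most $2\,\mathbb E\|s-s'\|_\infty$. For a suitable partition this is so small that the law of $s'$ has no $K$-fit. The proof of Lemma 3.2 then supplies $X,Y$ for $s'$. Draw them conditionally independently of $s$ given $s'$. Since $\mathbb E[s\mid s']=s'$, we have $\mathbb Es_X=\mathbb Es'_X$ and $\mathbb Es_Y=\mathbb Es'_Y$, as required.

The construction in Theorem 3.1 now gives distributions $\mathcal E_j$ over pairs $(\sigma,s)$ that satisfy (1). Draw $j$ uniformly from $[J]$, and then draw $n$ agents independently from $\mathcal E_j$. We have $\mathbf E\,\mathrm{opt}\ge V/2$. The profile is independent of $j$. Given the profile, the expected welfare of $a$ is therefore
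$$\frac1n\sum_i\psi_a(\sigma_i),\qquad\text{where }\psi_a(\sigma)=\frac1J\sum_j\mathbb E_{\mathcal E_j}[u(a)\mid\sigma].$$
The functions $\psi_a$ take finitely many values. By the law of large numbers and (1), the expected maximum of these $m$ averages is at most $7V/(2K)+o(1)$. This bounds the expected welfare of every rule.

Finally, apply one uniformly random relabeling of the alternatives to the whole election. Each agent then has the required neutral distribution. The bounds continue to hold even if the relabeling is revealed to the rule. □

**The Pareto example.** Let $s$ consist of $m$ independent variables with tail $x^{-\gamma}$ on $[1,\infty)$, sorted in decreasing order. Here $\mu=\gamma/(\gamma-1)$, and hidden constants may depend on $\gamma$.

For the upper bound, take $h_k=(m/(8k\ln m))^{1/\gamma}$. If $h_k\le1$, then $s_k\ge h_k$ always. Otherwise, the number of variables above $h_k$ is binomial with mean $8k\ln m$, and Chernoff's bound gives $\Pr[s_k<h_k]\le m^{-k}$. Thus $\mathbb E[h-s]^+\le2h_1/m\le2$.

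Let $Z=\max_ks_k(k/m)^{1/\gamma}$. A union bound over sets of $k$ variables gives $\Pr[s_k>z(m/k)^{1/\gamma}]\le(ez^{-\gamma})^k$, and hence $\Pr[Z>z]\le2ez^{-\gamma}$. Therefore
$$\mathbb E[s-\lambda h]^+\le m^{1/\gamma}\,\mathbb E\big(Z-\lambda(8\ln m)^{-1/\gamma}\big)_+=O(m^{1/\gamma}\lambda^{1-\gamma}\log m).$$
So $h$ is a $\lambda$-fit for some $\lambda=O(m^{1/\gamma^2}\log m)$.

For the lower bound, let $h$ be any $\lambda$-fit, and let $b=(2m)^{1/\gamma}$. Since $\Pr[s_1\le b]\ge1/2$, the case $h_1\ge2b$ gives $\lambda\mu\ge b/2$. If $h_1<2b$, then
$$\lambda\mu\ge2\lambda b\,\Pr[s_1>4\lambda b]=\Omega(m^{1/\gamma}\lambda^{1-\gamma}).$$
In both cases $\lambda=\Omega(m^{1/\gamma^2})$.

## Appendix B. Proof of Proposition 6.1

Let $b=\lfloor m^{1/4}\rfloor\ge4$. For each $j\in[b]$, choose a set $A_j$ of $b$ alternatives and one further alternative $c_j$, all distinct. At least $m/2$ fillers remain.

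Divide the agents into $b$ equal groups. Agents in group $j$ rank a uniformly random member of $A_j$ in position $j$, and rank $c_j$ in position $2b+1-j$. Their other positions among the first $2b$ hold uniformly random distinct fillers. Lower positions are arbitrary. Define the classes
$$S_j=\{b\,e_j,\ e_{2b+1-j}\},\qquad j\in[b].$$

Under any assignment of vectors from $S_j$, each filler has welfare at most $4b^2/m\le4/b^2$, and each other alternative has welfare at most $1/b$. Hence $\mathrm{opt}\le1/b$. Consider the lottery that puts probability $1/2$ on $c_j$ and spreads the rest evenly over $A_j$. It gives every agent in group $j$ utility at least $1/2$, so its distortion is at most 2.

Conversely, every lottery $p$ has $p(c_j)\le1/b$ for some $j$. Give the vector $e_{2b+1-j}$ to groups $1,\dots,j$, and the vector $b\,e_j$ to the remaining groups. Then $c_j$ has welfare $1/b$, and every other alternative has welfare at most $4/b^2$. Thus $\mathrm{sw}(p)\le5/b^2$, and the distortion of $p$ for $S_j$ is at least $b/5$. □
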